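\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde O}
\newcommand{\eps}{\epsilon}
\newcommand{\La}{\Lambda}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Removing the Cost of Coordinate Selection:\\ Faster Algorithms for the Lasso and for Rectangular Matrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steepest coordinate descent (SCD) fits a smooth linear model with a $d\times n$ data matrix in a number of iterations $K$ that does not depend on $n$, but each iteration reads the whole matrix. We give a randomized method that reaches the same accuracy in time $\Ot(nd+d\sqrt{\min\{n,d\}K})$. After polylogarithmically many passes over the data, this is an accelerated form of the SCD rate at the iteration cost of uniform coordinate descent, however large $n$ is. The same method solves $d\times n$ zero-sum games and hard-margin classification to accuracy $\eps$ in time $\Ot(nd+d^{3/2}/\eps)$. The larger dimension of a game thus enters only through the size of the input. For $n=d^{5/4}$ and $\eps=d^{-3/4}$ the time is nearly linear, $\Ot(d^{9/4})$, whereas the previous first-order and interior point bounds are at least $d^{5/2}$.
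\end{abstract}

\section{Introduction}
Coordinate descent (CD) is a standard way to train linear models. If the data matrix has $n$ columns of length $d$, one partial derivative and one update cost $O(d)$. With uniformly random coordinates (UCD) there is no other cost, but the number of iterations grows linearly in $n$, also with acceleration \citep{nesterov2012}.

Steepest coordinate descent (SCD) updates the coordinate with the largest partial derivative. This can save a factor of $n$ in iterations \citep{nutini2015}, and the same factor is lost in finding the coordinate. Nearest neighbor search reduces the loss on favorable data \citep{dhillon2011,karimireddy2019}.

\citet{stich2017} asked whether the rate of SCD can be had at the cost of UCD. Their method, ASCD, keeps safe bounds on all partial derivatives and uses them to discard coordinates. Its one step progress lies between those of UCD and SCD, and may be no better than that of UCD. It also spends $O(n\log n)$ time per iteration on the bounds, which exceeds the cost of UCD in the usual Lasso regime $n\gg d$.

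The same obstacle appears in matrix games, where one has to find good responses among $n$ strategies as the opponent moves. In all first-order methods that we know of, the part of the running time that is polynomial in the accuracy also grows polynomially with $n$ \citep{carmon2019,carmon2024}.

In this paper we remove that dependence. We work in the dual, where each coordinate is a linear constraint, and keep a safe estimate of every slack. The new idea is to steer the iterates so that these estimates rarely need a refresh. A momentum method is slowed down by friction against $\Ot(\min\{n,d\})$ sampled constraints, with a preference for those refreshed recently. Although the iterates depend on the sample, we prove that the friction limits the movement of \emph{all} $n$ slacks. A whole run needs only $\Ot(n)$ refreshes.

\paragraph{Structure of the Paper and Contributions.}
Sec.~\ref{sec:cost} reviews the known bounds and states ours for (i) composite linear models and (ii) matrix games. Sec.~\ref{sec:alg} presents (iii) the algorithm and its safe bounds, and Sec.~\ref{sec:update} shows how to implement it. Sec.~\ref{sec:count} contains (iv) a sampling lemma that holds for all trajectories at once, and the resulting bound on the number of refreshes. Sec.~\ref{sec:ext} derives the main theorem. The longer proofs are in the appendix.

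\paragraph{Notation.}
The matrix $A\in\R^{d\times n}$ has columns $a_1,\dots,a_n$, and $\rho:=\min\{n,d\}$. We write $\Delta_n$ for the probability simplex, $\norm\cdot_*$ for the dual of a norm, $g^*$ for the conjugate of $g$, and $\theta_\pm:=\max\{\pm\theta,0\}$. Constants in $O(\cdot)$ are absolute, and $\Ot(\cdot)$ hides powers of the logarithms of the problem parameters. We count real arithmetic operations. As is customary, a scalar equation solved by bisection is treated as solved exactly at polylogarithmic cost.

\section{The Cost of Steepest Selection}\label{sec:cost}
\subsection{Linear models}
The functions of interest are
\begin{equation}\label{eq:F}
F(x):=f(Ax)+\lambda\norm x_1,\qquad \norm x_1\le R,
\end{equation}
where $\lambda\ge0$, $f$ is convex with $1$-Lipschitz gradient in the Euclidean norm, and $\norm{a_i}_2^2\le L$. Then $f(Ax)$ is coordinate-wise $L$-smooth. Put $K:=LR^2/\eps$.

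In the smooth unconstrained case, SCD reaches accuracy $\eps$ in $O(K)$ iterations if $R$ bounds the $1$-norm radius of the initial level set \citep[Thm.~2.1]{stich2017}. This takes time $O(ndK)$. If selection were free, the time would be $O(nd+dK)$. Accelerated random CD takes time $O(nd\sqrt{L\norm{x^\star}_2^2/\eps})$ \citep{nesterov2012}, which is of order $nd\sqrt K$ for very sparse solutions. Recent work lowers the number of full gradients needed on the $1$-norm ball under Euclidean smoothness \citep{ouyang2026,martinez2026}, but each gradient still costs $nd$.

\subsection{Matrix games}
A matrix game is the problem $\min_{y\in Y}\max_{x\in\Delta_n}\ip{Ax,y}$. In a zero-sum game $Y=\Delta_d$ and $|A_{ji}|\le1$. In hard-margin classification $Y$ is the Euclidean unit ball and $\norm{a_i}_2\le1$. Table~\ref{tab} lists the best bounds known to us for dense input.

\begin{table}[ht]
\centering
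\begin{tabular}{ll}
\toprule
Method & Time, up to logarithms\\
\midrule
Mirror prox, smoothing \citep{nemirovski2004,nesterov2005} & $nd/\eps$\\
Sampling \citep{gk1995,chw2012} & $n/\eps^2$\\
Variance reduction \citep{carmon2019} & $nd+n\sqrt d/\eps$\\
Ball acceleration \citep{carmon2024} & $nd+n(d/\eps)^{2/3}+d/\eps^2$\\
\citet{kos2026}, counting only products with $A$ & $nd/\eps^{2/3}$\\
Interior point, zero-sum games \citep{cls2019} & at least $n^2$\\
Interior point, zero-sum games \citep{brand2021} & $nd+d^{5/2}$\\
\midrule
This paper & $nd+d^{3/2}/\eps$\\
\bottomrule
\end{tabular}
\caption{Solving a dense game with $n\ge d$ to accuracy $\eps$.}\label{tab}
\end{table}

\subsection{Main result}
Let $\norm\cdot=\norm\cdot_p$ on $\R^d$, with dual exponent $q\in[2,2+\log_2d]$. Call a proper closed convex function $g$ \emph{simple} if its values, the values of $g^*$, and the minimizer of $g(y)+\ip{c,y}+M\norm{y-y'}^2$ for given $c,y'$ and $M>0$ can be computed in time $\Ot(d)$. Consider the primal and dual objectives
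\[
\mathcal P(y):=g(y)+\max_{i}\{\ip{a_i,y}-b_i\},\qquad
\mathcal Q(x):=\min_y\{g(y)+\ip{Ax,y}\}-\ip{b,x}\quad(x\in\Delta_n).
\]

\begin{theorem}\label{thm:main}
Let $g$ be simple and $\norm{a_i}_*\le1$ for all $i$. Suppose that either
\begin{itemize}
\item[(a)] the domain of $g$ has diameter at most $2$, and $\chi:=1/\eps$; or
\item[(b)] $g$ is $\mu$-strongly convex, and $\chi:=1/\sqrt{\mu\eps}$.
\end{itemize}
From any pair with finite duality gap $\delta_0$, a randomized algorithm finds $(y,x)$ with $\mathcal P(y)-\mathcal Q(x)\le\eps$ in expected time $\Ot(nd+d\sqrt\rho\,\chi)$. The hidden factor is polynomial in $\log(2+nd+\chi+\delta_0/\eps)$.
\end{theorem}

\begin{corollary}\label{cor:lasso}
If $f^*$ is simple for the Euclidean norm, then~\eqref{eq:F} can be minimized to accuracy $\eps$ in expected time
\[
\Ot\big(nd+d\sqrt{\rho K}\big)\le\Ot(nd+dK).
\]
\end{corollary}

This covers the Lasso and $1$-norm regularized logistic regression. With the work of $t$ iterations of UCD, where $t$ exceeds $n$ by a polylogarithmic factor, the error is $\Ot(\rho LR^2/t^2)$. The guarantee for $t$ iterations of SCD is $O(LR^2/t)$. Our method is not a selection rule for CD; what we compare is accuracy against total work.

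\begin{corollary}\label{cor:games}
An $\eps$-equilibrium of a $d\times n$ zero-sum game can be found in expected time $\Ot(nd+\min\{n,d\}^{3/2}/\eps)$. Hard-margin classification of $n$ points in $\R^d$ can be solved to accuracy $\eps$ in expected time $\Ot(nd+d^{3/2}/\eps)$.
\end{corollary}

The second term is the bound of \citet{carmon2019} for a \emph{square} game of order $d$. Writing $\ll$ for a polynomial gap, the corollary improves on every first-order entry of Table~\ref{tab} when $d\ll n$ and $d^{1/2}\ll1/\eps\le d^{3/2}$. It improves on $nd+d^{5/2}$ when $n\ll d^{3/2}$ and $1/\eps\ll d$. Outside that range the interior point bound for zero-sum games is at least as good.

\section{Algorithm}\label{sec:alg}
Theorem~\ref{thm:main} is proved by repeatedly halving the duality gap. One halving reduces to the normalized problem
\begin{equation}\label{eq:core}
\psi^\star:=\inf\{\psi(y): s_i(y)\ge0\text{ for all }i\},\qquad s_i(y):=b_i-\ip{a_i,y},\quad\norm{a_i}_*\le1,
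\end{equation}
where $\psi$ is closed and convex. We are given $y_0$ and $D\ge1$ such that
\begin{equation}\label{eq:start}
s_i(y_0)\ge1\text{ for all }i,\qquad \psi(y_0)\le\psi^\star+1,\qquad
\norm{y-y_0}\le D\text{ for all feasible $y$ with }\psi(y)\le\psi(y_0)+1.
\end{equation}
Let $\La:=C_0\lceil\log_2(2ndD)\rceil$ for a large absolute integer $C_0$. We allow any norm that is within a factor $d$ of the Euclidean norm and for which $\omega:=\frac12\norm\cdot^2$ is differentiable and $1/\La$-strongly convex. Then $\frac12\norm\cdot_*^2$ is $\La$-smooth, so martingale differences $\zeta_j$ satisfy
\begin{equation}\label{eq:mart}
\textstyle\E\norm{\sum_j\zeta_j}_*^2\le\La\sum_j\E\norm{\zeta_j}_*^2.
\end{equation}
Let $T$ be the least power of two with $T\ge D\La^{11}$, and set
\[
X:=n\La^{31},\qquad\beta:=\La^{11}/X,\qquad k:=\rho\La^{27},\qquad M:=\La^{19},\qquad\gamma:=\La/T.
\]
For large $C_0$, the numbers $X$, $k$, $2dT$ are at most $2^{\La/2}$. We have not optimized the exponents.

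\paragraph{Windows and variation.}
For a time interval $H=[t,t']$ let $z_H:=y_{t'}-y_t$. A \emph{window} of level $\ell$ is an interval $[j2^\ell,(j+1)2^\ell]\subseteq[0,T]$. There are at most $\La$ levels. The \emph{variation} of a vector $c$ on $H$ and its one-sided version are the sums over windows
\[
W(c,H):=\sum_{I\subseteq H}\ip{c,z_I}^2,\qquad W^+(c,H):=\sum_{I\subseteq H}\ip{c,z_I}_+^2 .
\]
Every interval splits into at most $2\La$ windows. Hence, for non-overlapping intervals $H_j\subseteq H$,
\begin{equation}\label{eq:cs}
\textstyle\sum_j\ip{c,z_{H_j}}^2\le2\La W(c,H),\qquad\text{and}\qquad\ip{c,z_H}_+^2\le2\La W^+(c,H).
\end{equation}

\paragraph{Periods and tokens.}
To \emph{refresh} constraint $i$ at time $t$ is to compute $s_i(y_t)$. The interval from one refresh to the next is a \emph{period} $P$ of the constraint. With $\bar s_P$ the slack at the start of $P$, define
\[
c_P:=\La^2a_i/\bar s_P,\qquad w_P:=\lceil\bar s_P^{-\La}\rceil,\qquad W_P:=W(c_P,P),\qquad W_P^+:=W^+(c_P,P).
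\]
Thus $W_P^+$ measures relative movement toward the constraint. At the start of $P$ we append $w_P$ identical \emph{tokens}, labeled $P$, to a global list. A token is \emph{light} if $\bar s_P\ge1$. A bound on the length of the list will bound the number of refreshes and also keep the slacks away from zero.

\paragraph{Blocks and dampers.}
A \emph{block} is a set of tokens in list positions $j2^\ell+1,\dots,(j+1)2^\ell$. The binary expansion of the length of the list at time $t$ splits the list into a family $\mathcal B_t$ of at most $\La$ blocks of decreasing size. Recent tokens lie in the smaller ones. The \emph{active} blocks in iteration $t$ are those in $\bigcup_\ell\mathcal B_{2^\ell\lfloor t/2^\ell\rfloor}$, so there are at most $\La^2$. A block belongs to $\mathcal B_t$ for consecutive times $t$, and it stays active until all windows starting at these times have ended. In particular, it is active for one interval of time.

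When a block $B$ becomes active, call its tokens \emph{eligible} if their periods are still running, except that light tokens are not eligible if $|B|>n\La^{12}$. We draw $k$ tokens of $B$ independently and uniformly. Each eligible draw creates a \emph{damper} $e$ of weight $\kappa_e:=\beta|B|/k$, which inherits $c_e:=c_P$ and $\bar s_e:=\bar s_P$. The damper is removed when $B$ stops being active, or when its constraint is refreshed with a slack above $2\bar s_e$. Its lifetime is $H_e=[t_e,t_e']$ if it is present in iterations $t_e,\dots,t'_e-1$. We write $W_e$ and $W_e^+$ for the variations of $c_e$ on $H_e$. While the list has at most $X$ tokens, the blocks and dampers created so far satisfy
\begin{equation}\label{eq:weights}
\textstyle\sum_B|B|\le\La X,\qquad\sum_e\kappa_e\le\La^{12},\qquad\kappa_e\le\La^{11}/k.
\end{equation}
The dampers present in iteration $t$ define the convex function
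\[
V_t(y):=\sum_e\frac{\kappa_e}2\sum_\ell\ip{c_e,y-y_{\alpha(e,\ell,t)}}_+^2,\qquad\alpha(e,\ell,t):=\max\{t_e,2^\ell\lfloor t/2^\ell\rfloor\}.
\]
Each term acts as a spring that resists movement toward a constraint. It is released at the end of its window, and the energy stored in it is lost.

\begin{algorithm}[ht]
\caption{Momentum with sampled friction}\label{alg}
\begin{algorithmic}[1]
\STATE Set $v_0:=0$ and refresh all constraints.
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE Update the active blocks and the dampers.
\STATE Set $\bar v_t:=(1-\gamma)v_t$. Compute an unbiased estimate $G_t+\xi_t$ of $G_t:=\nabla V_t(y_t+\bar v_t)$ (Sec.~\ref{sec:update}).
\STATE\label{l:step} $v_{t+1}:=\argmin_v\ \psi(y_t+v)+\ip{G_t+\xi_t-M\nabla\omega(\bar v_t),v}+M\omega(v)$, \quad $y_{t+1}:=y_t+v_{t+1}$.
\STATE\label{l:mark} Refresh each constraint independently with probability $1-\exp(-\La^4\sum_I\ip{c_P,z_I}^2)$, where $P$ is its current period and $I$ runs over the windows in $P$ that end at $t+1$.
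\STATE Abort if the list has more than $X$ tokens.
\ENDFOR
\STATE Return $\bar y:=\frac1T\sum_{t=1}^Ty_t$ and the multipliers $x$ defined in Sec.~\ref{sec:update}.
\end{algorithmic}
\end{algorithm}

Several ingredients of Algorithm~\ref{alg} are classical: scaling by slacks \citep{dikin1967}, sampling of reweighted constraints \citep{clarkson1995}, the block structure \citep{bentley1980}, damping adapted to curvature \citep{alvarez2002}, and non-Euclidean kinetic energy \citep{maddison2018}.

\subsection{Safe bounds for the slacks}
We analyze a run up to its first \emph{failure}, which is any of the following events.
\begin{itemize}
\item[(F1)] The sample of a block lacks the property in Lemma~\ref{lem:sample}, where ineligible tokens are assigned the vector $0$.
\item[(F2)] $\sum_{j\le t}\big(\frac12\norm{\xi_j}_*^2-\ip{\xi_j,\bar v_j}\big)>\frac12$.
\item[(F3)] A period with $W_P>\La^{-3}$ is not ended in line~\ref{l:mark}.
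\item[(F4)] The list exceeds $X$ tokens.
\end{itemize}
Periods and lifetimes are always truncated at the current time, and $\xi_t:=0$ after the run has stopped.

\begin{lemma}\label{lem:safe}
Suppose that $y_t$ has been computed before any failure. Then:
\begin{itemize}
\item[(i)] $y_t$ is feasible, $\psi(y_t)\le\psi(y_0)+1$, $\norm{y_t-y_0}\le D$ and $\norm{v_t}^2\le4/M$.
\item[(ii)] $\sum_{j\le t}\norm{v_j}^2\le4/(\gamma M)$ and $\sum_e\kappa_eW_e^+\le4$.
\item[(iii)] Every period has $\bar s_P\ge\frac12$ and $W_P\le1$. Throughout $P$ the slack lies in $(1\pm1/\La)\bar s_P$.
\item[(iv)] Throughout the lifetime of a damper $e$, the slack of its constraint lies in $[0,3\bar s_e]$.
\end{itemize}
\end{lemma}
\begin{proof}
Up to the noise in (F2), the energy $\psi(y_t)+V_t(y_t)+M\omega(v_t)$ does not increase, and it drops whenever a compressed spring is released. The details are in Appendix~\ref{app:safe}.
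\end{proof}

\paragraph{Convergence Rate Guarantee.}
One run produces the following certificate.

\begin{theorem}\label{thm:core}
Assume~\eqref{eq:start} and that line~\ref{l:step} takes time $\Ot(d)$. With probability at least $\frac12$, Algorithm~\ref{alg} takes time $\Ot(nd+d\sqrt\rho\,D)$ and returns a feasible $\bar y$ with $\norm{\bar y-y_0}\le D$ and a vector $x\ge0$ such that
\begin{equation}\label{eq:cert}
\psi(\bar y)\le\psi(u)-\sum_ix_i\big(s_i(u)-3\big)+O(\La^{-1})\Big(1+\frac{\norm{u-y_0}}D\Big)\qquad\text{for all }u.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:core}, uses the results of the next two sections.

\section{Approximate Gradient Update}\label{sec:update}
\paragraph{Estimating the friction.}
At most $k\La^2$ dampers are present at a time. We keep them in $k\La^2$ \emph{slots}, each damper in the same slot for its whole lifetime. Let
\[
\phi_e(t):=\sum_\ell\ip{c_e,y_t+\bar v_t-y_{\alpha(e,\ell,t)}}_+
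\]
if $e$ is present in iteration $t$, and $\phi_e(t):=0$ otherwise. Then $G_t=\sum_jG_t^j$, where $G_t^j:=\kappa_e\phi_e(t)c_e$ if slot $j$ holds $e$, and $G_t^j:=0$ if it is empty. We can write $G^j_t=Ax_t^j$, where $x_t^j\ge0$ has the entry $\kappa_e\phi_e(t)\La^2/\bar s_e$ at the constraint of $e$ and zeros elsewhere. One slot is evaluated in time $\Ot(d)$.

We use the estimator of \citet{johnson2013}. Split the iterations into \emph{epochs} of length $h:=\lceil\sqrt\rho\rceil$; the last one may be shorter. In the first iteration $t_b$ of epoch $b$ we evaluate all slots. In iteration $t\in b$ we average $G_{t_b}+k\La^2(G_t^j-G_{t_b}^j)$ over $h\La^{40}$ independent uniform slots $j$. For the output we draw, after the run, an independent uniform time $t(j,b)\in b$ for every slot and epoch, and set
\[
x:=\frac1T\sum_{j,b}|b|\,x^j_{t(j,b)}.
\]
Updating and recording the contents of the slots takes time $\Ot(\rho)$ per iteration. All of this therefore takes time $\Ot(\rho d+Td\sqrt\rho)$.

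\begin{lemma}\label{lem:noise}
Up to the first failure, $\sum_{j,b}\max_{t\in b}\norm{G_t^j-G^j_{t_b}}_*^2=O(\La^{35}/k)$. Consequently $\E\sum_t\norm{\xi_t}_*^2=O(\La^{-2})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\paragraph{Selecting the constraints to refresh.}
Line~\ref{l:mark} can be executed without visiting all constraints. Sketches over dyadic windows, with a rejection step that hides their randomness, are standard in interior point methods \citep{brand2020,brand2021}. We include the version that we need.

\begin{lemma}\label{lem:sketch}
Line~\ref{l:mark} has an implementation that, with probability $1-O(1/\La)$, agrees with the exact process up to the first failure and takes total time $\Ot((n+T)d)$.
\end{lemma}
\begin{proof}
For each level keep a matrix $C$ with $n$ rows. Row $i$ is $c_P$ if the current period $P$ of constraint $i$ began no later than the current window of that level, and $0$ otherwise. Each refresh causes at most two row changes per level. At the end of a window $I$ it suffices to draw independent Poisson variables with means $\La^4[Cz_I]_i^2$. We refresh the constraints that get a positive count at some level.

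Let $\Pi\in\R^{\La^4\times n}$ have independent $\mathcal N(0,\La^{-4})$ entries. Each node $\nu$ of a balanced binary tree on the rows stores $\Pi C_\nu$, where $C_\nu$ keeps the rows below $\nu$ and is zero elsewhere. A row change costs $\Ot(d)$, and so does the evaluation of $\sigma_\nu:=\norm{\Pi C_\nu z_I}_2^2$. For a query independent of $\Pi$, the chi-square tail bound gives $\sigma_\nu\in(1\pm1/\La)\norm{C_\nu z_I}_2^2$ except with probability $2e^{-\La^2/8}$.

Start a Poisson number of walks at the root, with mean $10\La^4\sigma_{\rm root}$. Each walk moves to a child with probability proportional to $\sigma$. The leaves receive independent Poisson counts, and the mean at a leaf is known once a walk reaches it. The depth is less than $\La$. So if all estimates are accurate, the mean at leaf $i$ is at least $10(\frac{\La-1}{\La+1})^\La\La^4[Cz_I]_i^2\ge\La^4[Cz_I]_i^2$. We compute $[Cz_I]_i$ and accept the walk with the ratio of the desired mean to the actual one. The accepted counts have exactly the desired law.

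The implementation can thus be coupled with the exact process until the first inaccurate estimate. The queries of the exact process are independent of $\Pi$, so a union bound over $O(nT)$ estimates applies. By Lemma~\ref{lem:safe}, the expected number of walks is $O(\La^4)\,\E\sum_PW_P=O(\La^4X)$. There are at most $X+n$ refreshes. Markov's inequality completes the proof.
\end{proof}

\section{Analysis of the Number of Refreshes}\label{sec:count}
Lemma~\ref{lem:safe}(ii) controls movement toward the sampled constraints. The number of refreshes depends on movement in both directions and on all constraints. Two lemmas close this gap.

\begin{lemma}\label{lem:oneside}
For all $c$ and $H$, $\sqrt{W(c,H)}\le\sqrt\La\,\ip{c,z_H}_-+4\La\sqrt{W^+(c,H)}$.
\end{lemma}
\begin{proof}
Write $\theta_I:=\ip{c,z_I}$ and $W^+:=W^+(c,H)$, and let $W^+_\ell$ be the part of $W^+$ from level $\ell$. Partition $H$ into its maximal windows of level at most $\ell$, and let $N_\ell^2$ be the sum of $(\theta_I)_-^2$ over this partition. If a window $I$ has halves $I'$ and $I''$, then
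\[
(\theta_{I'})_-+(\theta_{I''})_-\le(\theta_I)_-+(\theta_{I'})_++(\theta_{I''})_+ .
\]
Minkowski's inequality gives $N_{\ell-1}\le N_\ell+(2W_{\ell-1}^+)^{1/2}$. The top partition has at most $2\La$ members, so in the same way its $N_\ell$ is at most $(\theta_H)_-+\sqrt{2\La W^+}$. By Cauchy-Schwarz, $N_\ell\le(\theta_H)_-+2\sqrt{2\La W^+}$ for all $\ell$. Now use $W(c,H)\le W^++\sum_\ell N_\ell^2$.
\end{proof}

The second lemma is the core of the analysis. A trajectory has $dT$ degrees of freedom and may depend on the sample. Still, $\Ot(\rho)$ uniform samples suffice, because each vector is counted only until it has accumulated one unit of variation.

\begin{lemma}\label{lem:sample}
Let $c_1,\dots,c_N$ span a space of dimension at most $\rho$, with $N\le2^\La$ and $\norm{c_e}_2\le2^\La$. Let $\mathcal S$ consist of $k$ independent uniform indices. With probability at least $1-e^{-\La}$, the following holds for \emph{every} sequence $z_1,\dots,z_J$ with $J\le2^\La$ and $\norm{z_j}_2\le2^\La$. Let $\tau_e,\tau_e'\in\{0,\dots,J\}$ be maximal with
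\[
\sum_{j\le\tau_e}\ip{c_e,z_j}^2\le1,\qquad\max_{j\le\tau'_e}|\ip{c_e,z_j}|\le3.
\]
Then
\[
\frac1N\sum_{e=1}^N\sum_{j\le\tau_e}\ip{c_e,z_j}_+^2\ \le\ \frac{96}k\sum_{e\in\mathcal S}\sum_{j\le\tau'_e}\ip{c_e,z_j}_+^2+O(\La^{-12}).
\]
\end{lemma}
\begin{proof}
We encode each sequence by a random word of expected length $\Ot(\rho)$, and take a union bound over words. The details are in Appendix~\ref{app:sample}.
\end{proof}

\begin{theorem}\label{thm:count}
A failure occurs with probability $O(\La^{-1/2})$.
\end{theorem}
\begin{proof}
There are at most $2X$ blocks, and the vectors of a block are fixed before it is sampled. So (F1) has probability at most $2Xe^{-\La}$. Since $\norm{\bar v_t}\le1$, Lemma~\ref{lem:noise} and the inequalities of Markov and Doob bound the probability of (F2) by $O(\La^{-2})$. For each period, $\exp(\La^4W_P)$ times the indicator that $P$ has survived is a martingale. So (F3) has probability at most $Xe^{-\La}$. To treat (F4), fix a moment just before line~\ref{l:mark}, with no failure so far.

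\emph{Movement toward the constraints.} Take a token of a period $P$ and a window $I\subseteq P$ starting at time $t$. The token lies in a block of $\mathcal B_t$, and this block is active throughout $I$. We charge $\ip{c_P,z_I}_+^2$ to it.

For a block $B$, list the windows inside its interval of activity in order of their right endpoints, and apply Lemma~\ref{lem:sample} to their vectors $z_I$. For an eligible token, the listed windows inside its period form a prefix of variation at most $1$. Their indices are therefore at most $\tau_e$. For a damper, consider any time up to the start of the last iteration of window $\tau'_e$. By then $\ip{c_e,y}$ has changed by at most $6\La$ since $B$ became active, so the slack is at most $(1+7/\La)\bar s_e\le2\bar s_e$. Hence all windows of index at most $\tau_e'$ lie in $H_e$. Ineligible tokens with a positive charge are light and belong to periods running when $B$ became active. There are at most $n$ of them, and they occur only if $n<\La^{-12}|B|$. Summing over blocks, Lemma~\ref{lem:safe}(ii) and~\eqref{eq:weights} give
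\[
\sum_Pw_PW_P^+\le\frac{96}\beta\sum_e\kappa_eW_e^++O(\La^{-12})\sum_B|B|=O(\La^{-11}X).
\]
As $\sum_Pw_P\le X$, Cauchy-Schwarz yields
\begin{equation}\label{eq:down}
\textstyle\sum_Pw_P\sqrt{W_P^+}=O(\La^{-11/2}X).
\end{equation}

\emph{Movement away from the constraints.} Let $\Phi(s):=\ln s-s^{-\La}/\La$. By Lemma~\ref{lem:safe}(iii), $\Phi'$ is within constant factors of $w_P/\bar s_P$ on the range of the slack during $P$. So over $P$, the value $\Phi(s_i)$ changes by $-\theta_Pw_P\La^{-2}\ip{c_P,z_P}$, where $\theta_P$ lies between two positive absolute constants. Since $s_i(y_0)\ge1$, the total increase of $\Phi(s_i)$ is at most $\ln(1+D)+1\le\La$. Summing over $i$ and using~\eqref{eq:cs} and~\eqref{eq:down},
\[
\sum_Pw_P\ip{c_P,z_P}_-=O\Big(n\La^3+\sum_Pw_P\ip{c_P,z_P}_+\Big)=O(\La^{-5}X).
\]
Lemma~\ref{lem:oneside} and $W_P\le\sqrt{W_P}$ now give
\begin{equation}\label{eq:total}
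\textstyle\sum_Pw_PW_P=O(\La^{-9/2}X).
\end{equation}

\emph{Counting tokens.} Line~\ref{l:mark} ends $P$ with probability at most $\La^4$ times the latest increase of $W_P$. By Lemma~\ref{lem:safe}(iii), the next period has at most $3w_P$ tokens. The list starts with $n$ tokens, and~\eqref{eq:total} holds at every execution of line~\ref{l:mark} in the stopped run. So the expected final length is at most $n+3\La^4\cdot O(\La^{-9/2}X)=O(\La^{-1/2}X)$. Markov's inequality bounds the probability of (F4).
\end{proof}

\section{Extension to Composite Functions and Games}\label{sec:ext}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that we have a pair $(y^0,x^0)$ with gap at most $\delta$, where $\delta>\eps$. We show how to reach gap $\delta/2$ with probability $\frac12$ within the stated time. The gap can be checked in time $\Ot(nd)$, so unsuccessful runs can be cut off and repeated.

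Let $\mathcal D(\Gamma):=2$ in case (a) and $\mathcal D(\Gamma):=\sqrt{2\Gamma/\mu}$ in case (b). A point that is $\Gamma$-optimal for the sum of $g$ and a convex function lies within $\mathcal D(\Gamma)$ of its minimizers. Put $l_i(y):=\ip{a_i,y}-b_i$ and $r:=\delta/100$. On pairs $(y,\tau)\in\R^{d+1}$ define
\[
\psi(y,\tau):=\frac{g(y)+\tau}{2\delta},\qquad s_i(y,\tau):=\frac{\tau-l_i(y)}r,
\]
and start at $(y^0,\max_il_i(y^0)+r)$. Use the norm $(\norm y_p^2+\tau^2)^{1/2}$ on the variables multiplied by $\sqrt2/r$, so that every $s_i$ is $1$-Lipschitz. This norm is admissible, because $\frac12\norm\cdot_p^2$ is $(p-1)$-strongly convex for $\norm\cdot_p$ \citep{ball1994}. Line~\ref{l:step} separates in $y$ and $\tau$ and takes time $\Ot(d)$.

The first two conditions in~\eqref{eq:start} hold by construction. A point as in the third condition has $g(y)+\tau\le\min\mathcal P+4\delta$. Hence $\norm{y-y^0}\le3\mathcal D(\delta)$ and $0\le\tau-\max_il_i(y)\le4\delta$. So~\eqref{eq:start} holds with $D$ equal to a constant times $1+\mathcal D(\delta)/\delta$, which is $O(1+\chi)$.

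Let $(\bar y,\bar\tau)$ and $x$ be as in Theorem~\ref{thm:core}. Put $\hat x:=x/\norm x_1$, or any point of $\Delta_n$ if $x=0$. Let $l:=\sum_i\hat x_il_i$, and let $y$ minimize $g+l$. By feasibility, the gap of $(\bar y,\hat x)$ is at most
\[
\Gamma:=g(\bar y)+\bar\tau-\mathcal Q(\hat x)=\big[\bar\tau-l(\bar y)\big]+\big[(g+l)(\bar y)-(g+l)(y)\big].
\]
Both brackets are nonnegative. Therefore $\norm{y-\bar y}\le\mathcal D(\Gamma)\le(1+\Gamma/\delta)\mathcal D(\delta)$ and $|l(y)-\bar\tau|\le\Gamma+\norm{y-\bar y}$. Apply~\eqref{eq:cert} to $u=(y,l(y)+3r)$. The sum over $i$ vanishes, and the last factor is $O(1+\Gamma/\delta)$. We obtain $\Gamma\le3r+O((\delta+\Gamma)/\La)$, so $\Gamma\le\delta/2$ for large $C_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lasso}]
Let $\sigma:=R\sqrt L$ and $g(y):=f^*(-y/\sigma)$, which is $\sigma^{-2}$-strongly convex. Use the $2n$ columns $\pm a_i/\sqrt L$ with offset $\lambda R$, and a zero column with offset $0$. A distribution $\pi=(\pi^+,\pi^-,\pi^0)$ on these columns defines $x:=R(\pi^+-\pi^-)$, and
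\[
-\mathcal Q(\pi)=f(Ax)+\lambda R\norm{\pi^++\pi^-}_1\ge F(x).
\]
Every $x$ with $\norm x_1\le R$ arises with equality from some $\pi$. Hence a gap of $\eps$ yields an $\eps$-minimizer of $F$. Apply case (b), where $\chi=\sqrt K$. The starting pair $\pi^0=1$, $y=-\sigma\nabla f(0)$ has gap at most $\sigma\norm{\nabla f(0)}_2$. Finally, $\sqrt{\rho K}\le n+K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:games}]
Let $g$ be the indicator function of $Y$ and apply case (a). For classification take $p=2$. For a zero-sum game, exchange the players if necessary so that $d\le n$. Take $q=2+\log_2d$ and halve $A$, so that $\norm{a_i}_q\le1$. The minimization in the definition of a simple function separates over coordinates once $\norm{y-y'}_p$ and the multiplier of $\sum_jy_j=1$ are fixed. These two scalars are found by nested bisection.\footnote{The proofs use line~\ref{l:step} only through~\eqref{eq:vi}, where they leave room for an additive error $T^{-2}$.}
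\end{proof}

\section{Concluding Remarks}
For linear models, the number of coordinates has to be paid for only in reading the data, up to logarithmic factors. This answers the question of \citet{stich2017} in terms of total running time, with an accelerated rate. Applied to examples in place of coordinates, it finds a separator of data with margin $\eps$ in time $\Ot(nd+d/\eps^2)$, the cost of a perceptron that is shown its mistakes for free.

The result is theoretical. The powers of the logarithms are large, and we report no experiments. Our sketches are dense, so we do not obtain the number of nonzeros of $A$ in place of $nd$. We also do not know whether the term $d^{3/2}/\eps$ is optimal, even for square games. Finally, it would be interesting to treat general separable regularizers, such as the box constraints in the dual of the soft-margin SVM.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

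\section{On the Algorithm}
\subsection{Safe bounds}\label{app:safe}
\begin{proof}[Proof of Lemma~\ref{lem:safe}]
We use induction; the case $t=0$ is clear. Suppose that the claims hold up to $t$ and that $y_{t+1}$ is computed before any failure. Since $w_P\le X\le2^\La$, every period has $\bar s_P\ge\frac12$ and $\norm{c_P}_*\le2\La^2$. By~\eqref{eq:weights}, $V_t$ is $4\La^{17}$-smooth. Smoothness and convexity at $y_t+\bar v_t$ give
\[
V_t(y_{t+1})-V_t(y_t)\le\ip{G_t,v_{t+1}}+2\La^{17}\norm{v_{t+1}-\bar v_t}^2.
\]
The optimality condition of line~\ref{l:step} states that, for all $u$,
\begin{equation}\label{eq:vi}
\psi(y_{t+1})-\psi(u)\le-\big\langle G_t+\xi_t+M(\nabla\omega(v_{t+1})-\nabla\omega(\bar v_t)),\,y_{t+1}-u\big\rangle .
\end{equation}
From $\ip{\nabla\omega(v),v}=2\omega(v)$ and strong convexity,
\[
\ip{\nabla\omega(v_{t+1})-\nabla\omega(\bar v_t),v_{t+1}}\ge\omega(v_{t+1})-\omega(\bar v_t)+\tfrac1{2\La}\norm{v_{t+1}-\bar v_t}^2.
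\]
Take $u=y_t$ in~\eqref{eq:vi} and combine the three inequalities. Use $\omega(\bar v_t)\le(1-\gamma)\omega(v_t)$, Young's inequality for $\ip{\xi_t,v_{t+1}-\bar v_t}$, and $M/\La\ge4\La^{17}+1$. This gives
\[
\psi(y_{t+1})+V_t(y_{t+1})+M\omega(v_{t+1})\le\psi(y_t)+V_t(y_t)+(1-\gamma)M\omega(v_t)+\tfrac12\norm{\xi_t}_*^2-\ip{\xi_t,\bar v_t}.
\]
Every term of $V_{j+1}(y_{j+1})$ is either zero or also a term of $V_j(y_{j+1})$. For each window $I\subseteq H_e$ ending at $j+1$, the term $\frac{\kappa_e}2\ip{c_e,z_I}_+^2$ of $V_j(y_{j+1})$ is not carried over. Summing over the iterations, and using $V_0(y_0)=0$ and the absence of (F2),
\begin{equation}\label{eq:energy}
\psi(y_{t+1})+M\omega(v_{t+1})+\gamma M\sum_{j\le t}\omega(v_j)+\frac12\sum_e\kappa_eW_e^+\le\psi(y_0)+1.
\end{equation}

All slacks at $y_t$ are at least $\frac14$. If $\norm{v_{t+1}}>\frac14$, then $y_t+v_{t+1}/(4\norm{v_{t+1}})$ is feasible. By convexity and~\eqref{eq:energy}, its value is at most $\psi(y_0)+1-M\norm{v_{t+1}}/8<\psi^\star$, which is impossible. So $y_{t+1}$ is feasible and $\psi(y_{t+1})\ge\psi(y_0)-1$. Now (i) and (ii) follow from~\eqref{eq:energy} and~\eqref{eq:start}.

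As (F3) has not occurred, a running period has variation at most $\La^{-3}$ up to time $t$. At most $\La$ of its windows end at $t+1$. By~\eqref{eq:cs}, each contributes at most $4\La\cdot\La^{-3}+2\ip{c_P,v_{t+1}}^2\le5\La^{-2}$. Hence $W_P\le1$. By~\eqref{eq:cs} again, the relative change of the slack during $P$ is at most $\sqrt{2\La}/\La^2\le1/\La$, which proves (iii). While a damper $e$ is present, the current period of its constraint has $\bar s_P\le2\bar s_e$. So (iii) implies (iv).
\end{proof}

\subsection{Convergence}\label{app:core}
\begin{proof}[Proof of Theorem~\ref{thm:core}]
By Theorem~\ref{thm:count} and Sec.~\ref{sec:update}, with probability $1-O(\La^{-1/2})$ there is no failure and the time is as claimed. By Lemma~\ref{lem:noise}, \eqref{eq:mart} and Markov's inequality, with probability $1-O(1/\La)$ we also have
\begin{equation}\label{eq:small}
\textstyle\sum_t\norm{\xi_t}_*^2\le1,\qquad\norm{\sum_t\xi_t}_*\le1,\qquad|\sum_t\ip{\xi_t,y_t-y_0}|\le D.
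\end{equation}
Condition on such a run. The claims about $\bar y$ follow from Lemma~\ref{lem:safe}(i). Let $x_t:=\sum_jx_t^j$, so that $G_t=Ax_t$. Let $m_t:=\nabla\omega(v_t)$, so that $\norm{m_t}_*=\norm{v_t}$ and $\nabla\omega(\bar v_t)=(1-\gamma)m_t$. Then~\eqref{eq:vi} reads
\begin{multline*}
\psi(y_{t+1})-\psi(u)+\sum_i[x_t]_i(s_i(u)-3)\\
\le\sum_i[x_t]_i(s_i(y_{t+1})-3)-\ip{\xi_t,y_{t+1}-u}-M\ip{m_{t+1}-(1-\gamma)m_t,y_{t+1}-u}.
\end{multline*}
Put $D_u:=D+\norm{u-y_0}$. We bound the three terms on the right.

\emph{Friction.} By Lemma~\ref{lem:safe}(iv), a damper with $\bar s_e<1$ contributes at most $0$. The others come from light tokens, in at most $\La^2$ blocks of size at most $n\La^{12}$. Their total weight is at most $\beta n\La^{14}=\La^{-6}$. Each has $\phi_e(t)\le\La(3\La^2+1)$ and contributes at most $3\La^2\kappa_e\phi_e(t)$. So the first term is at most $12/\La$.

\emph{Noise.} Write $y_{t+1}-u=(y_t-y_0)+v_{t+1}+(y_0-u)$. By~\eqref{eq:small}, the second term sums over $t$ to at most $D_u+\sqrt T$.

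\emph{Momentum.} By summation by parts and Lemma~\ref{lem:safe}, the third term sums to
\[
-M\ip{m_T,y_T-u}+M\sum_t\ip{m_t,v_{t+1}}-\gamma M\sum_t\ip{m_t,y_{t+1}-u}\le2\sqrt MD_u+\frac4\gamma+2D_u\sqrt{\gamma MT}.
\]

Divide by $T\ge D\La^{11}$ and use the convexity of $\psi$. This proves~\eqref{eq:cert} with $\bar x:=\frac1T\sum_tx_t$ in place of $x$.

It remains to pass to the unbiased estimate $x$ of $\bar x$. The two sums in~\eqref{eq:cert} differ by
\[
\textstyle\sum_i(x_i-\bar x_i)(s_i(y_0)-3)-\ip{A(x-\bar x),u-y_0}.
\]
By~\eqref{eq:mart} and Lemma~\ref{lem:noise},
\[
\E\norm{A(x-\bar x)}_*^2=O\big(\La h^2T^{-2}\cdot\La^{35}/k\big)=O(\La^9/T^2).
\]
The first sum has the same form, with $c_e$ replaced by the scalar $\La^2(s_i(y_0)-3)/\bar s_e$. Since $s_i(y_0)\le\bar s_e+D$, this scalar has absolute value at most $9D\La^2$. By~\eqref{eq:phi} below, the second moment of that sum is $O(D^2\La^9/T^2)$. So with probability $1-O(1/\La)$, the difference is at most $\La^5D_u/T$ in absolute value for all $u$. This proves~\eqref{eq:cert}.
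\end{proof}

\section{Approximate Gradient Update}\label{app:noise}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix a damper $e$ and one time $u_b$ in each epoch $b$, up to the first failure. Let $\phi^\ell$ be the level $\ell$ term of $\phi_e$, and abbreviate $\alpha(t):=\alpha(e,\ell,t)$. If $e$ is present at both $t_b$ and $u_b$, then
\[
|\phi^\ell(u_b)-\phi^\ell(t_b)|\le|\ip{c_e,y_{u_b}-y_{t_b}}|+|\ip{c_e,y_{\alpha(u_b)}-y_{\alpha(t_b)}}|+|\ip{c_e,v_{u_b}}|+|\ip{c_e,v_{t_b}}|.
\]
The map $\alpha$ is nondecreasing. So as $b$ varies, each of the four terms runs over increments on non-overlapping subintervals of $H_e$. The only exception is $|\ip{c_e,v_{t_e}}|$, which is at most $1$. By~\eqref{eq:cs}, the squares sum to $O(\La W_e+1)$. In at most two epochs $e$ is present at exactly one of the two times, and $\phi^\ell(t)^2=O(\La W_e+1)$ for every $t$. Summing over the levels,
\[
\textstyle\sum_b(\phi_e(u_b)-\phi_e(t_b))^2=O\big(\La^3(W_e+1)\big).
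\]
Lemma~\ref{lem:safe}(iv) gives $|\ip{c_e,z_{H_e}}|\le3\La^2$. Hence $W_e=O(\La^5+\La^2W_e^+)$ by Lemma~\ref{lem:oneside}. With~\eqref{eq:weights} and Lemma~\ref{lem:safe}(ii),
\begin{equation}\label{eq:phi}
\sum_e\kappa_e^2\sum_b(\phi_e(u_b)-\phi_e(t_b))^2\le\frac{\La^{11}}k\cdot O\big(\La^3(\La^{17}+\La^2)\big)=O(\La^{31}/k),
\end{equation}
where the times $u_b$ may depend on $e$.

For each slot, choose the times $u_b$ that attain the maxima in the lemma. At most two dampers contribute to $G_{u_b}^j-G_{t_b}^j$, and $\norm{c_e}_*\le2\La^2$. So~\eqref{eq:phi} gives the first claim. By~\eqref{eq:mart}, the conditional expectation of $\norm{\xi_t}_*^2$ is at most
\[
\frac{4\La\cdot k\La^2}{h\La^{40}}\sum_j\norm{G_t^j-G^j_{t_b}}_*^2 .
\]
Each epoch has at most $h$ iterations, so these bounds sum to $O(\La^{-2})$.
\end{proof}

\section{The Sampling Lemma}\label{app:sample}
The proof combines sample compression \citep{lw1986}, the perceptron argument \citep{novikoff1962}, and the exchangeability and determinant arguments of \citet{cohen2015,cohen2016}.

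\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Fix a sequence $z_1,\dots,z_J$. We construct a random set $Z$ of indices that has a short description. The construction does not use $\mathcal S$. Write $\norm z_\Sigma^2:=\ip{\Sigma z,z}$.

\emph{Reference matrices.} Let $\mathcal R$ consist of $r:=\rho\La^{13}$ independent uniform indices, and define
\[
\Sigma_j:=2^{-3\La}I+\sum_{e\in\mathcal R:\ \tau_e\ge j}c_ec_e^\top,\qquad\mathcal L_j:=\{e:\norm{c_e}_{\Sigma_j^{-1}}\le1\}.
\]
The sets $\mathcal L_j$ decrease with $j$. By the definition of $\tau_e$,
\begin{equation}\label{eq:budget}
\textstyle\sum_j\norm{z_j}_{\Sigma_j}^2\le r+1.
\end{equation}
We claim that
\begin{equation}\label{eq:lev}
\frac1N\sum_e\Pr[e\notin\mathcal L_{\tau_e}]=O(\rho\La/r)=O(\La^{-12}).
\end{equation}
Take $r+1$ independent indices, and call one of them exceptional if $e\notin\mathcal L_{\tau_e}$ when the other $r$ serve as $\mathcal R$. Add their matrices $c_ec_e^\top$ to $2^{-3\La}I$ in order of decreasing $\tau_e$. Just before an exceptional index is added, the current matrix is at most its $\Sigma_{\tau_e}$ in the semidefinite order. So this addition at least doubles the determinant. The vectors span at most $\rho$ dimensions, so the determinant grows by a factor $2^{O(\rho\La)}$ in total. Hence there are $O(\rho\La)$ exceptional indices, and symmetry gives~\eqref{eq:lev}.

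\emph{Sparse approximations.} For each $j$ and $\theta>0$ there is a vector $\hat z$ with
\[
|\ip{c_e,z_j-\hat z}|\le\theta\quad\text{for all }e\in\mathcal L_j
\]
that is a sum of at most $\norm{z_j}_{\Sigma_j}^2/\theta^2$ terms $\pm\theta\Sigma_j^{-1}c_e$. To see this, start from $\hat z=0$. While some $e\in\mathcal L_j$ violates the bound, add its term with the sign of $\ip{c_e,z_j-\hat z}$. Each addition lowers $\norm{z_j-\hat z}^2_{\Sigma_j}$ by at least $\theta^2$.

Let $\hat z_j$ be this vector for $\theta=1$. For each $j$ and each $u\in\{2^{-1},\dots,2^{-\La}\}$, \emph{select} the pair $(j,u)$ independently with probability $u^2$. For a selected pair let $\hat z_{j,u}$ be the vector for $\theta=u/4$, and otherwise let $\hat z_{j,u}:=0$. Let $Z$ be the set of indices $e$ for which some pair $(j,u)$ satisfies
\[
e\in\mathcal L_j,\qquad\ip{c_e,\hat z_{j,u}}\ge\tfrac34u,\qquad|\ip{c_e,\hat z_{j'}}|\le2\ \text{ for all }j'\le j.
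\]

Given $c_1,\dots,c_N$, the set $Z$ is determined by a word over an alphabet of size $2^{O(\La)}$. The word has one letter $(e,\tau_e)$ for each member of $\mathcal R$, and one letter $(j,\theta,e,\pm)$ for each term of each approximation. By~\eqref{eq:budget}, its expected length is at most
\[
r+(r+1)\Big(1+\sum_uu^2\cdot\frac{16}{u^2}\Big)=O(r\La).
\]

\emph{Membership in $Z$.} Put $\sigma_e:=\sum_{j\le\tau_e}\ip{c_e,z_j}_+^2\le1$ and $\sigma'_e:=\sum_{j\le\tau'_e}\ip{c_e,z_j}_+^2$. If $e\in\mathcal L_{\tau_e}$ and some selected pair has $j\le\tau_e$ and $u\le\ip{c_e,z_j}$, then $e\in Z$. For each $j\le\tau_e$ take the largest $u\le\ip{c_e,z_j}$, if there is one. The squares of these values have a sum between $\frac14(\sigma_e-2^{-\La})$ and $1$. Since $1-\exp(-s)\ge s/2$ on $[0,1]$,
\begin{equation}\label{eq:lower}
\Pr[e\in Z]\ge\tfrac18\sigma_e-2^{-\La}-\Pr[e\notin\mathcal L_{\tau_e}].
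\end{equation}
Conversely, suppose that $e\in Z$ through the pair $(j,u)$. This pair is selected, and $e\in\mathcal L_{j'}$ for all $j'\le j$. It follows that $j\le\tau'_e$ and $\ip{c_e,z_j}\ge u/2$. A union bound gives
\begin{equation}\label{eq:upper}
\Pr[e\in Z]\le\sum_{j\le\tau'_e}\ \sum_{u\le2\ip{c_e,z_j}}u^2\le6\sigma'_e.
\end{equation}

\emph{The union bound.} For a fixed set $Z$, let $|\mathcal S\cap Z|$ count with multiplicity. Then $\E\exp(-|\mathcal S\cap Z|)\le\exp(-k|Z|/(2N))$. Apply Markov's inequality and take a union bound over all words. With probability at least $1-e^{-\La}$, every set $Z$ described by a word, of any length $m$, satisfies
\[
\frac{k|Z|}{2N}\le|\mathcal S\cap Z|+O\big(\La(m+1)\big).
\]
This event does not refer to the sequence $z_1,\dots,z_J$. Fix a sample for which it holds, and any sequence. Take expectations over $\mathcal R$ and the selected pairs. By~\eqref{eq:lev}, \eqref{eq:lower} and~\eqref{eq:upper},
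\[
\frac1N\sum_e\sigma_e\le\frac{96}k\sum_{e\in\mathcal S}\sigma_e'+O\Big(\La^{-12}+\frac{r\La^2}k\Big).
\]
Since $r\La^2/k=\La^{-12}$, the lemma follows.
\end{proof}

\end{document}
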